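\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Learning Disclosure-Controlled Proxies: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of selecting a cohort that is \textit{balanced} across sensitive groups by means of a proxy that says little about the group of any one individual. Deng, Diana, Kearns, and Roth grow such a proxy as a decision tree, and their main theorem bounds the number of splits needed to reach imbalance $\beta$ at disclosure level $\alpha$. We give a short proof of this theorem, in which the Pythagorean theorem and the expansion of one square replace the original trigonometric computation. The proof needs only one of the three conditions originally placed on a split, and with a lower threshold. It retains a right angle that the original assumes in its figure and proof, and we show that the theorem is false without that assumption. Finally, we give a self-contained analysis of an oracle-efficient routine for finding splits.
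\end{abstract}

\section{Introduction}
\label{sec:introduction}
An organization assembling a cohort may want every demographic group to be equally represented, while being unable to ask candidates which group they belong to. Think of a health survey that knows the ethnicity of the participants in a small pilot study, but has to recruit its main sample from records that omit it. Training an accurate predictor of ethnicity would defeat the purpose of the omission. Can the survey recruit a balanced sample with a much less informative classifier?

Deng, Diana, Kearns, and Roth~\cite{DDKR} propose a decision tree in which the distribution of groups at each leaf is within $\alpha$ of the base rates, and some mixture of these distributions is within $\beta$ of the uniform distribution $U$. Their main theorem \cite[Theorem~3, ``Learning an $(\alpha,\beta)$ Proxy'']{DDKR} says that, if every split meets certain geometric conditions, such a tree is reached within $\frac{\ln\beta-\ln\sqrt2}{\ln(1-\gamma)}$ rounds, where $\gamma$ is a progress parameter.\footnote{Numbered references to \cite{DDKR} follow the arXiv version.} The work lies in showing that each split multiplies the distance from $U$ to the best mixture $U'$ by at most $1-\gamma$.

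Our proof of this has two steps. (1) Because $U$ is uniform, the leaf being split is orthogonal to $U'$ as seen from $U'$. This places the entire simplex within distance $\sqrt{2-a^2}$ of $U'$, where $a$ is the distance from the leaf to $U'$ (the \textit{radius} step). (2) Given this radius, one explicit move from $U'$ toward the new leaf achieves the factor $1-\gamma$ (the \textit{descent} step). The complete proof of the main theorem consists of Lemma~\ref{lem:growth}, Lemma~\ref{lem:progress}, and the paragraph proving Theorem~\ref{thm:main}. It relies on no outside result.

\subsection{Related Work}
The model, the tree algorithm, and the theorem are due to \cite{DDKR}, which follows earlier work on constructing proxies for downstream fairness \cite{multiaccurate}. We know of no other proof of the theorem. The argument in \cite[Lemma~3]{DDKR} applies the law of cosines twice, solves a quadratic inequality for the sine of an angle, restricts $\gamma$ so that the solution interval contains zero, converts back to a cosine, and then bounds a nested radical. None of these steps is needed here.

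Moving along a segment to approach a target is the basic step of the Frank--Wolfe method \cite{FW} and of nearest-point algorithms \cite{Gilbert,Wolfe}. Kalantari \cite{Kalantari} obtains geometric convergence under an angle condition, and \cite{FGS} surveys this family of methods. Our descent step is the standard estimate from that literature. What we add is the radius step, which matches that estimate to the threshold of \cite{DDKR} for every $\gamma$. The usual bound by the diameter $\sqrt2$ does not reach their threshold when $\gamma$ is close to $1$.

To find a split, \cite{DDKR} reduces to cost-sensitive classification in the manner of \cite{reductions}, using a regret bound \cite{Zinkevich} and the convergence of no-regret play to equilibrium \cite{FS}. We use the closely related drift-plus-penalty method. Both that method and its potential argument are taken from Neely \cite{Neely}.

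\subsection{Limitations and Discussion}
Our contribution is the simpler proof, together with the weaker hypothesis that it allows. Three points about its scope should be kept in mind.
\begin{itemize}
\item \textbf{The guarantee is conditional, as it is in the original:} The theorem assumes that each round finds a split that respects the disclosure constraints and makes enough progress. It holds however that split is found, so it covers the tree algorithm of \cite{DDKR} with either their subroutine or ours.
\item \textbf{We state a right angle that the original leaves implicit:} In \cite{DDKR}, the leaf being split, $U'$, and $U$ form a right angle at $U'$. The angle is marked in the figure of their ``Convex Hull Notation'' definition and enters their proof through the term $\cos(90+\theta)$, but it is not listed among the conditions of their lemma. Proposition~\ref{prop:example} shows that no proof can do without it.
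\item \textbf{The theorem is an in-sample statement:} The generalization bound in \cite{DDKR} is a separate result, which we neither use nor reprove.
\end{itemize}

\section{Model and Preliminaries}
\label{sec:preliminaries}
We are given a sample $D=\{(x_i,z_i)\}_{i=1}^n$ with features $x_i\in\X$ and sensitive groups $z_i\in[K]$. Let $e_1,\dots,e_K$ be the standard basis of $\R^K$, let $r=\frac1n\sum_i e_{z_i}$ be the vector of base rates, and let $U=(\frac1K,\dots,\frac1K)$. Norms are Euclidean unless marked otherwise. Every point $\pi$ of the probability simplex satisfies $\norm{\pi}\le1$ and $\norm{\pi-U}^2=\norm{\pi}^2-\frac1K<1$.

A \textit{proxy} is a possibly randomized function $g:\X\to\mathbb N$. Each value $j$ that it takes on $D$ with positive probability gives a conditional distribution $(\Pr_D[z=k\mid g(x)=j])_{k\in[K]}$. These distributions are the rows of a matrix $A$, and $C(A)$ denotes their convex hull.

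\begin{definition}[$(\alpha,\beta)$ Proxy \cite{DDKR}]
A proxy is $\alpha$-disclosive if each row of $A$ is within $\alpha$ of $r$ in every coordinate. It is an $(\alpha,\beta)$ proxy if, in addition, $\operatorname{dist}(U,C(A))\le\beta$.
\end{definition}

The hull describes what filtering can achieve. For a stochastic vector $q$, accepting proxy value $j$ with probability proportional to $q_j/\Pr_D[g(x)=j]$ gives an accepted point the group distribution $qA$.

Fix a class $\Hs$ of functions $\X\to\{0,1\}$, and let $\Delta\Hs$ be the set of finite mixtures of its members. We identify a mixture with its mean $h:\X\to[0,1]$.

\begin{definition}[Cost-Sensitive Classification Oracle]
Given real costs $c_1,\dots,c_n$, the oracle $CSC(\Hs)$ returns an $h\in\Hs$ minimizing $\sum_i c_ih(x_i)$.
\end{definition}

One call therefore minimizes any affine function of $(h(x_1),\dots,h(x_n))$ over $\Hs$, and hence over $\Delta\Hs$.

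\section{Learning an $(\alpha,\beta)$ Proxy}
\label{sec:proxies}
The proxy is a randomized decision tree, and its value on $x$ is the leaf that $x$ reaches.

\begin{definition}[Weights and Splits]
For a node $V$, let $w_V(x)$ be the probability that $x$ reaches $V$. The weight and the row of $V$ are
\[
W_V=\sum_i w_V(x_i),\qquad R(V)=\frac1{W_V}\sum_i w_V(x_i)\,e_{z_i}.
\]
Splitting a leaf $V$ by $h:\X\to[0,1]$ creates children with $w_{V1}=w_Vh$ and $w_{V0}=w_V(1-h)$, both required to have positive weight. The split is feasible if $\norm{R(Vj)-r}_\infty\le\alpha$ for $j=0,1$.
\end{definition}

The root has row $r$, and the rows of $A$ are those of the leaves.

\begin{lemma}[Growth of the Convex Hull]
\label{lem:growth}
The hull $C(A)$ after a split contains the hull before it.
\end{lemma}
\begin{proof}
The only row removed is $R(V)=\frac{W_{V0}}{W_V}R(V0)+\frac{W_{V1}}{W_V}R(V1)$, a convex combination of the two rows added.
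\end{proof}

\subsection{Approaching the Target and Finding a Split}
\label{sec:split}
We first set out the conditions on a split, and then show that they force progress.

\begin{definition}[Exposed Leaves and Gain]
Suppose $U\notin C(A)$. Let $U'$ be the point of $C(A)$ nearest to $U$, and put $u=U-U'$ and $d=\norm{u}$. A leaf $V$ is exposed if $\ip{R(V)-U'}{u}=0$. The gain of a split of $V$ is $\ip{R(V1)-R(V)}{u}/d$. For $\gamma\in(0,1)$ we write
\[
s=\sqrt{2\gamma-\gamma^2},\qquad a=\norm{R(V)-U'},\qquad L=\sqrt{2-a^2}.
\]
\end{definition}

Being exposed is the right-angle assumption of \cite{DDKR}. Exposed leaves always exist: every row has $\ip{R(V)-U'}{u}\le0$ because $U'$ is the nearest point, so equality holds for each row used in a convex combination equal to $U'$. In this notation, the three conditions of \cite[Lemma~3]{DDKR} are as follows.
\begin{itemize}
\item[(C1)] The gain is at least $f(\gamma):=s\sqrt{2-a^2+2a(1-\gamma)\sqrt{2-s^2a^2}}$.
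\item[(C2)] $\norm{R(V1)-R(V)}\ge sd/(1-\gamma)$.
\item[(C3)] $R(V1)-U'\perp U-U''$, where $U''$ is the point nearest to $U$ on the segment from $U'$ to $R(V1)$.
\end{itemize}
The last term under the outer root is nonnegative, so $f(\gamma)\ge sL$. Thus (C1) alone supplies the gain required by the next lemma.

\begin{lemma}[Progress from One Split]
\label{lem:progress}
If an exposed leaf is split with gain at least $sL$, then the new hull is within distance $(1-\gamma)d$ of $U$.
\end{lemma}
\begin{proof}
Write $v=R(V)$ and $y=R(V1)$.

\textit{Radius.} The vector $v-U'$ is orthogonal to $U$, because its coordinates sum to zero, and to $u$, because $V$ is exposed. It is therefore orthogonal to $U'=U-u$, and the Pythagorean theorem gives $\norm{U'}^2+a^2=\norm{v}^2\le1$. Every $\pi$ in the simplex has $\ip{\pi}{U'}\ge0$, so
\[
\norm{\pi-U'}^2\le 1+\norm{U'}^2\le 2-a^2=L^2.
\]
Taking $\pi=y$ and $\pi=U$ gives $\norm{y-U'}\le L$ and $d\le L$.

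\textit{Descent.} Put $t=sd/L\in[0,1]$. By Lemma~\ref{lem:growth}, the new hull contains $U'+t(y-U')$. Since $V$ is exposed, $\ip{y-U'}{u}=\ip{y-v}{u}\ge sLd$. The squared distance from this point to $U$ is therefore
\[
\norm{u-t(y-U')}^2\le d^2-2t\,sLd+t^2L^2=(1-s^2)d^2=(1-\gamma)^2d^2.\qedhere
\]
\end{proof}

Lemma~\ref{lem:progress} is all that the main theorem needs, and the reader may go directly to Section~\ref{sec:tree}. The remaining two results of this subsection are proved in Appendix~\ref{sec:app}. The first shows that, although (C2) and (C3) can be dropped, the right angle cannot.

\begin{proposition}[Necessity of the Right Angle]
\label{prop:example}
Let $K=3$, $\alpha=1$, $\beta=0.05$, and $\gamma=10^{-4}$. For every $N$ there are a sample, a class $\Hs$, and $N$ successive feasible splits starting from the root, each satisfying (C1)--(C3), after which $\operatorname{dist}(U,C(A))>\beta$.
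\end{proposition}

The second concerns the search for a split. Fix a leaf $V$ and a target gain $\tau\in[-2,2]$. This range includes $sL$ and $f(\gamma)$, since $f(\gamma)^2\le s^2(2-a^2+2\sqrt2a)\le4s^2$. Write $h^1=h$ and $h^0=1-h$, and define
\begin{align*}
F(h)&=\sum_i w_V(x_i)h(x_i)\big(\tau d-\ip{e_{z_i}-R(V)}{u}\big),\\
G_{j,k,\pm}(h)&=\sum_i w_V(x_i)h^j(x_i)\big(\pm(\one_{z_i=k}-r_k)-\alpha\big)\qquad(j\in\{0,1\},\ k\in[K]).
\end{align*}
For a split by $h$, these equal $W_{V1}\,d\,(\tau-\text{gain})$ and $W_{Vj}(\pm(R(Vj)_k-r_k)-\alpha)$, respectively. So the gain is at least $\tau$ exactly when $F(h)\le0$, and the split is feasible exactly when $G(h)\le0$ in all $4K$ coordinates. This leads to the program of \cite{DDKR}:\footnote{The objective printed in \cite[Lemma~4]{DDKR} corresponds to $\tau=-f(\gamma)$, whereas (C1) corresponds to $\tau=f(\gamma)$. Theorem~\ref{thm:split} covers both signs.}
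\begin{equation}
\label{eq:program}
\min_{h\in\Delta\Hs}F(h)\quad\text{subject to}\quad G(h)\le0.
\end{equation}

\begin{algorithm}[ht]
\begin{algorithmic}
\REQUIRE leaf $V$, oracle $CSC(\Hs)$, budget $\alpha\ge0$, target $\tau$, tolerance $\epsilon>0$
\STATE Set $B=2K(1+\alpha)^2W_V^2$, \ $T=\lceil B(\epsilon+4W_V)/\epsilon^3\rceil$, \ and $\lambda_0=0\in\R^{4K}$
\FOR{$t=1,\dots,T$}
\STATE Use the oracle to find $h_t\in\Hs$ minimizing $\frac{B}{2\epsilon}F(h)+\ip{\lambda_{t-1}}{G(h)}$
\STATE Set $\lambda_t=\max\{\lambda_{t-1}+G(h_t),\,0\}$, coordinatewise
\ENDFOR
\RETURN $\bar h=\frac1T\sum_{t=1}^T h_t$
\end{algorithmic}
\caption{Finding a Candidate Split}
\label{alg:split}
\end{algorithm}

\begin{thm}[Solving the Splitting Program]
\label{thm:split}
If Program~\eqref{eq:program} is feasible, then the output of Algorithm~\ref{alg:split} has objective value at most $\epsilon$ above the optimum and violates no constraint by more than $\epsilon$.
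\end{thm}

This is the guarantee that \cite[Theorem~2]{DDKR} states for its own subroutine. For a leaf holding $m\ge\epsilon$ samples and $\alpha\le1$, Algorithm~\ref{alg:split} makes $O(Km^3/\epsilon^3)$ oracle calls, compared with order $K^2m^4/\epsilon^4$ there.

\begin{remark}
As in \cite{DDKR}, one runs the subroutine with the reduced budget $\alpha-\epsilon$. If that program is feasible, the output satisfies $\norm{R(Vj)-r}_\infty\le\alpha-\epsilon+\epsilon/W_{Vj}$, so it is a feasible split for budget $\alpha$ whenever both children have weight at least one. Lighter children can be handled by mixing in a fair coin. Adding the constraints for $j=0,1$ gives $\norm{R(V)-r}_\infty\le\alpha-\epsilon$, so at budget $\alpha$ every coordinate of $G(\frac12)$ is at most $-\epsilon W_V/2$. For $\eta\in(0,1)$, run the subroutine with tolerance $\eta\epsilon W_V/2$. Then $(1-\eta)\bar h+\eta/2$ is exactly feasible for budget $\alpha$, and its objective is within $2\eta W_V$ of $F(\bar h)$.
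\end{remark}

\subsection{The Decision Tree Algorithm}
\label{sec:tree}
The tree algorithm of \cite{DDKR} makes feasible splits until the hull is close enough to $U$. Candidates may come from their subroutine, from Algorithm~\ref{alg:split}, or from any other source.

\begin{algorithm}[ht]
\begin{algorithmic}
\REQUIRE sample $D$, parameters $\alpha$ and $\beta$, a routine that proposes splits
\STATE Start with the one-leaf tree
\WHILE{$\operatorname{dist}(U,C(A))>\beta$}
\STATE Use the routine to look for a feasible split of a leaf, and stop if none is found
\STATE Make the split and update $A$
\ENDWHILE
\RETURN the tree and $A$
\end{algorithmic}
\caption{Growing the Proxy \cite[Algorithm~4]{DDKR}}
\label{alg:tree}
\end{algorithm}

\begin{thm}[Learning an $(\alpha,\beta)$ Proxy]
\label{thm:main}
Let $\alpha\ge0$, $\beta>0$, $\gamma\in(0,1)$, and $d_0=\norm{r-U}$. Suppose that each round of Algorithm~\ref{alg:tree} splits an exposed leaf with gain at least $sL$, as is the case under the conditions of \cite{DDKR}. Then the algorithm returns an $(\alpha,\beta)$ proxy in-sample. It makes no split if $d_0\le\beta$, and otherwise the number of rounds is at most
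\[
N=\left\lceil\frac{\ln\beta-\ln d_0}{\ln(1-\gamma)}\right\rceil\le\left\lceil\frac{\ln\beta-\ln\sqrt2}{\ln(1-\gamma)}\right\rceil.
\]
\end{thm}
\begin{proof}
The root has row $r$ and every other node comes from a feasible split, so the tree is $\alpha$-disclosive at all times. The initial hull $\{r\}$ is at distance $d_0<1$ from $U$. By Lemma~\ref{lem:progress}, the distance after $i$ rounds is at most $(1-\gamma)^id_0$. This is at most $\beta$ for $i=N$, so the loop ends by then with an $(\alpha,\beta)$ proxy.
\end{proof}

\begin{remark}
The bound in \cite{DDKR} is written without rounding. For $\gamma\le1-1/\sqrt2$, replacing $\sqrt2$ by $d_0$ saves at least one round, so $N$ is at most even the unrounded expression. For general $\gamma$, rounding is necessary. With $r=(0.99,0.01)$, $\alpha=1$, $\gamma=0.52$, and $\beta=0.485\sqrt2$, the split that separates the two groups satisfies (C1)--(C3) and one round is needed, but the unrounded expression is less than one.
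\end{remark}

\section{Discussion and Future Work}
The proof shows that the guarantee depends on one feature of a split, namely its gain relative to the radius of the simplex around $U'$. Uniformity of the target is used only to bound that radius. For any other target distribution, the descent step goes through unchanged with $L=\sqrt2$. Neither our analysis nor the original one says when a split with sufficient gain exists, and it would be useful to derive this from natural assumptions on $\Hs$ and the data.

\appendix
\section{Omitted Proofs}
\label{sec:app}
Neither proof below is used in the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Proposition~\ref{prop:example}]
The idea is to keep splitting a leaf that lies far behind $U'$, so that each new row has a large gain but barely leaves the old hull.

Give the plane of the simplex orthogonal coordinates with $U$ at the origin, and measure lengths in units of $1/10$. The simplex then contains the disk of radius $10/\sqrt6>4$ about the origin, and $\beta$ is half a unit. Since $f(\gamma)\le2s<0.03$ and $sd/(1-\gamma)<0.015$, any gain above one unit implies both (C1) and (C2). For small $\delta>0$, set
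\[
b=(0,-3),\qquad y_j=\big(2(-1)^j,\,-1+j\delta\big)\quad(1\le j\le N),
\]
and let $p_j$ be the point of $\operatorname{conv}\{b,y_1,\dots,y_{j-1}\}$ nearest to the origin. We claim that
\begin{equation}
\label{eq:strict}
\frac{\ip{y_j-b}{-p_j}}{\norm{p_j}}>1
\qquad\text{and}\qquad
0<\frac{\ip{y_j-p_j}{-p_j}}{\norm{y_j-p_j}^2}<1 .
\end{equation}
The first quotient is the gain of a split with parent row $b$ and child row $y_j$. The second condition puts the foot of the perpendicular from the origin strictly between $p_j$ and $y_j$, which gives (C3).

As $\delta\to0$, the point $p_j$ and the two quotients have the following limits:
\[
\begin{array}{c|ccc}
 & p_j & \text{first quotient} & \text{second quotient}\\ \hline
j=1 & (0,-3) & 2 & 3/4\\
j=2 & (-3/2,-3/2) & 2\sqrt2 & 12/25\\
j\ge3 & (0,-1) & 2 & 0
\end{array}
\]
It remains to check that the second quotient is positive for $j\ge3$. The points $b,y_1,\dots,y_{j-1}$ lie on or below the line through $y_{j-2}$ and $y_{j-1}$. For small $\delta$, the perpendicular from the origin meets that line between these two points, so its foot is $p_j$. Hence $\ip{y_j-p_j}{-p_j}=\ip{y_j-y_{j-2}}{-p_j}=\ip{(0,2\delta)}{-p_j}>0$. We may therefore fix $\delta<1/(4N)$ for which \eqref{eq:strict} holds for all $j$.

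The inequalities are strict, and the nearest point of a hull depends continuously on its generators. They therefore persist if we move $b$ and the $y_j$ to nearby rational distributions, and if in each round we further replace $b$ by a sufficiently close point. Take $\X=\{0,\dots,N\}$ and $\Hs=\{\one_{x=j}:1\le j\le N\}$. Choose a sample in which feature $j\ge1$ has group distribution $y_j$, while feature $0$ has group distribution $b$ and accounts for nearly all the samples. In round $j$, split the leaf containing feature $0$ by $\one_{x=j}$. That leaf's row is as close to $b$ as we wish, and the child's row is $y_j$, so (C1)--(C3) hold. Every split is feasible because $\alpha=1$. All rows are mixtures of $b$ and the $y_j$, whose second coordinates are below $-1/2$, so the hull remains at distance greater than $\beta$ from $U$.
\end{proof}

\begin{remark}
Solving Program~\eqref{eq:program} exactly does not avoid this example. Let $n_j$ be the number of samples with feature $j$, and let $|\tau|\le f(\gamma)$. In the original units, round $j$ has $F(\one_{x=j})\le-0.05\cdot0.07\,n_j$, while $F(\one_{x=i})=0$ for $i<j$ and $|F(\one_{x=i})|\le4n_i$ for $i>j$. If $n_1,\dots,n_N$ decrease quickly enough, the split above is the unique optimum at its leaf. Every other leaf holds a single feature value, so splitting it changes no row.
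\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Both $F$ and $G$ are affine in $h$. Since $|G_{j,k,\pm}(h)|\le(1+\alpha)\sum_iw_V(x_i)h^j(x_i)$, and these sums for $j=0,1$ add up to $W_V$, we have $\norm{G(h)}^2\le B$. Since $d<1$, the bracket in the definition of $F$ has absolute value at most $2+\sqrt2$, so any two values of $F$ differ by at most $4W_V$.

Let $h^*\in\Delta\Hs$ satisfy $G(h^*)\le0$. As $\lambda_{t-1}\ge0$, the choice of $h_t$ gives $\ip{\lambda_{t-1}}{G(h_t)}\le\frac{B}{2\epsilon}(F(h^*)-F(h_t))$. Therefore
\[
\norm{\lambda_t}^2\le\norm{\lambda_{t-1}+G(h_t)}^2\le\norm{\lambda_{t-1}}^2+\frac B\epsilon\big(F(h^*)-F(h_t)+\epsilon\big).
\]
Summing over $t$ yields
\[
0\le\norm{\lambda_T}^2\le\frac{TB}{\epsilon}\big(F(h^*)-F(\bar h)+\epsilon\big)\le\frac{TB}{\epsilon}(4W_V+\epsilon)\le T^2\epsilon^2 .
\]
The first two inequalities give $F(\bar h)\le F(h^*)+\epsilon$. Finally, $\lambda_t\ge\lambda_{t-1}+G(h_t)$ coordinatewise, so $G(\bar h)\le\lambda_T/T$, and every coordinate of $\lambda_T/T$ is at most $\epsilon$.
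\end{proof}

\end{document}
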